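\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{setting}[theorem]{Setting}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title{A short proof of blow up for gradient flows in the training\\ of artificial neural networks with ReLU activation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Gallon, Jentzen, and Lindner proved that when a shallow artificial neural network with ReLU activation is trained on a step function, every gradient flow trajectory that starts with a small enough risk diverges to infinity. Their proof combines a long case analysis of the critical points with a convergence theorem of {\L}ojasiewicz type. This article gives a short proof that needs neither. Once the breakpoints of the network are treated as independent variables, every critical value of the risk becomes a critical value of one of finitely many polynomials. So there are only finitely many critical values, and none of them is zero. The argument works for every piecewise polynomial target function whose risk has no global minimum point. As a complement, a separate calculation gives an explicit threshold for the step function at every width.
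\end{abstract}

\tableofcontents

\section{Introduction}

Gradient flows (GFs) are the continuous-time models of the gradient descent methods used to train artificial neural networks (ANNs). Convergence theorems for GFs usually assume that the trajectory does not escape to infinity. Gallon, Jentzen, and Lindner \cite{GJL} showed that this assumption can fail for every trajectory with a nearly optimal initial risk, even for ANNs with one input neuron, one hidden layer, and ReLU activation. The purpose of this article is to give a short and self-contained proof of their theorem.

We state the theorem and describe the proof in Subsection~\ref{ss:main}. Earlier work is discussed in Subsection~\ref{ss:lit}, and Subsection~\ref{ss:structure} is a guide to the later sections.

\subsection{Blow up for the step function}\label{ss:main}

An ANN with one input neuron, $h$ hidden neurons, and one output neuron has $3h+1$ real parameters. Its risk is not everywhere differentiable, so the GF in Theorem~\ref{thm:main} is driven by the left gradient, that is, by the vector of left partial derivatives. We write $\|\cdot\|$ for the Euclidean norm.

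\begin{theorem}[Gallon, Jentzen, and Lindner]\label{thm:main}
Let $a\in[0,\infty)$, $b\in(a,\infty)$, $h\in\N\setminus\{1\}$, let $f=\one_{((a+b)/2,\,b]}$, let $\cL\colon\R^{3h+1}\to\R$ be given by
\begin{equation}
\cL(\theta)=\int_a^b\Bigl(f(x)-\theta_{3h+1}-\sum_{i=1}^h\theta_{2h+i}\max\{\theta_ix+\theta_{h+i},0\}\Bigr)^2\dd x,
\end{equation}
and let $\cG$ be the left gradient of $\cL$. Then there exists $\varepsilon>0$ with the following property. If $\Theta\in C([0,\infty),\R^{3h+1})$ satisfies $\Theta_t=\Theta_0-\int_0^t\cG(\Theta_s)\dd s$ for all $t\ge0$ and $\cL(\Theta_0)<\varepsilon+\inf_\theta\cL(\theta)$, then $\liminf_{t\to\infty}\|\Theta_t\|=\infty$.
\end{theorem}

This is \cite[Theorem~1.1]{GJL} with the non-decreasing target function made explicit. It follows from Lemma~\ref{lem:gradient} and Corollary~\ref{cor:step} below. The same two results give the general versions in \cite[Theorems~2.47 and~2.48]{GJL}. These allow all $a\in\R$ and $h\in\N$, define the gradient through smooth approximations of the ReLU function, and include a positive lower bound for the risk of critical points.

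That lower bound is the heart of the matter, and we obtain it as follows. Split the integral $\cL(\theta)$ at the jump of $f$ and at the breakpoints of the ANN. Regard the breakpoints away from the jump as new variables, independent of $\theta$. The result is a polynomial, and only finitely many polynomials arise in this way. At the original point, the derivatives in the new variables vanish because the ANN is continuous, while the gradient in $\theta$ is $\cG(\theta)$. So every critical value of $\cL$ is a critical value of one of these polynomials, and there are only finitely many such values. All of them are positive, since a continuous function cannot equal a step function.

\subsection{Literature overview}\label{ss:lit}

The proof in \cite[Subsections~2.1--2.6]{GJL} takes about forty-five pages. It bounds the risk of critical points by induction on $h$, distinguishing cases according to the positions and orientations of the neurons. It then uses a variant of the convergence theorems in \cite{EJRW,JRdeep}, which rest on a {\L}ojasiewicz inequality for semialgebraic functions. The results of \cite{GJL} on other activation functions have separate proofs and are not treated here.

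The closest later work is that of Kranz, Gallon, Dereich, and Jentzen \cite{KGDJ}. They deduce divergence from the finiteness of a set of generalized critical values together with the absence of global minimum points, and we follow the same overall plan. Their proof uses o-minimal structures and requires a $C^1$ activation function, which excludes ReLU. In the ReLU case, finiteness of the set of critical values is to be expected from the semialgebraicity of the risk (\cite[Corollary~4.10]{EJRW}, \cite[Corollary~5.8]{JRdeep}) and from nonsmooth Sard theorems such as \cite[Theorem~5]{BP}. For one hidden neuron and continuous piecewise polynomial target functions it follows from \cite[Theorem~1.2]{IJKR}. Our contribution is the direct reduction to polynomials in Proposition~\ref{prop:finite}. It needs no semialgebraic geometry, no subdifferential calculus, and no classification of critical points.

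The other ingredients of the proof are known, and we include their proofs. That a polynomial has finitely many critical values is classical (see \cite[Corollary~2.8]{Milnor}); we give the standard argument with derivations. For the energy identity see \cite{CJRR,JRflow}. The passage from a trajectory to a critical point adapts the lower semicontinuity argument of Jentzen and Riekert \cite[Theorem~1.1]{JRflow}, who consider bounded trajectories and continuous target functions.

\subsection{Structure of the article}\label{ss:structure}

Section~\ref{sec:proof} contains the whole proof of Theorem~\ref{thm:main}. Section~\ref{sec:explicit}, which is not needed for that proof, shows that one may take $\varepsilon=\frac{b-a}{100}(h+1)^{-4/3}$.

\section{Blow up phenomena for GFs with piecewise polynomial target functions}\label{sec:proof}

The goal of this section is Theorem~\ref{thm:general} and its special case for the step function, Corollary~\ref{cor:step}. There are two ingredients. Proposition~\ref{prop:finite} in Subsection~\ref{ss:finite} shows that the risk has finitely many critical values. Proposition~\ref{prop:flow} in Subsection~\ref{ss:flow} shows that a trajectory which does not diverge yields a critical point whose risk is at most the initial risk.

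\subsection{Mathematical description of ANNs and GFs}

\begin{setting}\label{set}
Let $a,b\in\R$ with $a<b$, let $h\in\N$, $d=3h+1$, and let $f\colon[a,b]\to\R$ be bounded and Borel measurable. For $\theta\in\R^d$, $x\in[a,b]$, $i\in\{1,\dots,h\}$ let
\begin{equation}
z_i(\theta,x)=\theta_ix+\theta_{h+i},\qquad
\cN(\theta,x)=\theta_d+\sum_{j=1}^h\theta_{2h+j}\max\{z_j(\theta,x),0\},
\end{equation}
let $R(\theta,x)=\cN(\theta,x)-f(x)$, and let $g(\theta,x)\in\R^d$ have the components $g_d(\theta,x)=1$ and
\begin{equation}\label{eq:g}
(g_i,g_{h+i},g_{2h+i})(\theta,x)=\one_{\{z_i(\theta,x)>0\}}\,\bigl(\theta_{2h+i}\,x,\ \theta_{2h+i},\ z_i(\theta,x)\bigr).
\end{equation}
Define the risk and its generalized gradient by
\begin{equation}\label{eq:LG}
\cL(\theta)=\int_a^bR(\theta,x)^2\dd x,\qquad
\cG(\theta)=2\int_a^bR(\theta,x)\,g(\theta,x)\dd x.
\end{equation}
Call $\theta$ a critical point if $\cG(\theta)=0$. Call $\Theta\in C([0,\infty),\R^d)$ a GF trajectory if $\Theta_t=\Theta_0-\int_0^t\cG(\Theta_s)\dd s$ for all $t\ge0$.
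\end{setting}

Thus $g(\theta,x)$ is the gradient of $\cN$ in $\theta$, computed with the set of active neurons
\[
S(\theta,x)=\{i\colon z_i(\theta,x)>0\}
\]
held fixed. Clearly $\cL$ is continuous, and $\cG$ is Borel measurable and locally bounded. We first check that $\cG$ agrees with both notions of gradient in \cite{GJL}.

\begin{lemma}\label{lem:gradient}
Assume Setting~\ref{set}.
\begin{enumerate}[label=(\roman*)]
\item If $a\ge0$, then $\cG$ is the left gradient of $\cL$.
\item Let $A_k\in C^1(\R,\R)$, $k\in\N$, satisfy $A_k(z)\to\max\{z,0\}$ and $A_k'(z)\to\one_{\{z>0\}}$ for all $z\in\R$, and let $\sup_k|A_k'|$ be bounded on bounded sets. Define $\cL_k$ like $\cL$, with $A_k$ in place of $\max\{\cdot,0\}$. Then $\nabla\cL_k(\theta)\to\cG(\theta)$ for all $\theta\in\R^d$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:gradient}]
For $x\ge0$, each $z_i(\theta,x)$ is continuous and non-decreasing in every coordinate of $\theta$. Lowering one coordinate slightly therefore leaves $S(\theta,x)$ unchanged, so the left gradient of $R(\cdot,x)^2$ is $2Rg$. Since $R(\cdot,x)^2$ is locally Lipschitz continuous, uniformly in $x$, dominated convergence gives (i).

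Differentiating under the integral sign expresses $\nabla\cL_k(\theta)$ by the formula for $\cG(\theta)$, with $A_k(z_i)$ in place of $\max\{z_i,0\}=\one_{\{z_i>0\}}z_i$ and with $A_k'(z_i)$ in place of the remaining indicators. The integrands converge pointwise. They are uniformly bounded, because the $A_k'$, and hence also the $A_k$, are uniformly bounded on bounded sets. Dominated convergence gives (ii).
\end{proof}

\subsection{Finiteness of the set of critical values}\label{ss:finite}

We use two facts from basic algebra (see \cite[Chapter~X, \S2, and Chapter~VIII, \S5]{Lang}).
\begin{enumerate}[label=(\Alph*)]
\item In a commutative ring, an ideal disjoint from a multiplicatively closed set $U\ni1$ is contained in a prime ideal disjoint from $U$.
\item A derivation of a field of characteristic zero extends to every finite extension of that field.
\end{enumerate}

\begin{lemma}\label{lem:poly}
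For every $P\in\R[X_1,\dots,X_n]$ the set $\{P(x)\colon x\in\R^n,\ \nabla P(x)=0\}$ is finite.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:poly}]
Let $I$ be the ideal generated by $\partial_1P,\dots,\partial_nP$, and let $U=\{Q(P)\colon Q\in\R[T]\setminus\{0\}\}$. If $Q(P)\in I$, then every critical value of $P$ is a root of $Q$. So it suffices to show that $I$ meets $U$.

Suppose it does not. By (A) there is a prime ideal $\mathfrak p\supseteq I$ disjoint from $U$. Let $K=\R(\xi_1,\dots,\xi_n)$ be the fraction field of $\R[X_1,\dots,X_n]/\mathfrak p$, where $\xi_j$ is the class of $X_j$. Then $(\partial_jP)(\xi)=0$ for all $j$, and $t_1=P(\xi)$ is transcendental over $\R$. Complete $t_1$ to a transcendence basis $t_1,\dots,t_k$ of $K$ over $\R$. By (B), the derivation $\partial/\partial t_1$ of $\R(t_1,\dots,t_k)$ extends to a derivation $D$ of $K$. This gives the contradiction
\[
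1=D(P(\xi))=\sum_{j=1}^n(\partial_jP)(\xi)\,D\xi_j=0.\qedhere
\]
\end{proof}

We call $f$ \emph{piecewise polynomial} if there is a finite set $B$ with $\{a,b\}\subseteq B\subseteq[a,b]$ such that $f$ agrees with a polynomial on each component of $[a,b]\setminus B$. Jumps at the points of $B$ are allowed.

\begin{prop}\label{prop:finite}
Assume Setting~\ref{set} and let $f$ be piecewise polynomial. Then the set $\{\cL(\theta)\colon\cG(\theta)=0\}$ is finite.
\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:finite}]
Fix $B$ as above and let $\cG(\theta)=0$. Let $a=x_0<\dots<x_n=b$ list the points of $B$ together with the zeros in $[a,b]$ of those $z_i(\theta,\cdot)$ which are not constant. Then $n<|B|+h$. On $(x_{j-1},x_j)$ the set $S(\theta,x)$ equals a fixed set $S_j$, and $f$ equals one of its polynomial pieces, say $f_j$. Consider the polynomials
\[
R_j(\vartheta,x)=\vartheta_d+\sum_{i\in S_j}\vartheta_{2h+i}(\vartheta_ix+\vartheta_{h+i})-f_j(x),\qquad(\vartheta,x)\in\R^d\times\R.
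\]
Let $F=\{j\colon x_j\notin B\}\subseteq\{1,\dots,n-1\}$. For $j\in F$ let $y_j$ be a new real variable, and for $j\notin F$ let $y_j$ be the constant $x_j\in B$. Then
\begin{equation}\label{eq:P}
P\bigl(\vartheta,(y_j)_{j\in F}\bigr)=\sum_{j=1}^n\int_{y_{j-1}}^{y_j}R_j(\vartheta,x)^2\dd x
\end{equation}
is a polynomial. It is determined by $n$, $F$, the sets $S_j$, the pieces $f_j$, and the constants taken from $B$. Hence it belongs to a finite family of polynomials which does not depend on $\theta$.

On $(x_{j-1},x_j)$ we have $R_j(\theta,\cdot)=R(\theta,\cdot)$ and $\nabla_\vartheta R_j(\theta,\cdot)=g(\theta,\cdot)$. At the point $(\theta,(x_j)_{j\in F})$ we therefore find
\begin{equation}
P=\cL(\theta),\qquad
\nabla_\vartheta P=\cG(\theta)=0,\qquad
\frac{\partial P}{\partial y_j}=R_j(\theta,x_j)^2-R_{j+1}(\theta,x_j)^2=0\quad(j\in F).
\end{equation}
The last equality holds because $R(\theta,\cdot)$ is continuous at $x_j\notin B$. So $\cL(\theta)$ is a critical value of a member of the finite family, and Lemma~\ref{lem:poly} finishes the proof.
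\end{proof}

\subsection{Properties of non-divergent GF trajectories}\label{ss:flow}

\begin{lemma}\label{lem:energy}
Assume Setting~\ref{set} and let $\Theta$ be a GF trajectory. Then for all $t\ge0$
\begin{equation}
\cL(\Theta_t)=\cL(\Theta_0)-\int_0^t\|\cG(\Theta_s)\|^2\dd s.
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:energy}]
Since $\cG$ is locally bounded, $\Theta$ is locally Lipschitz continuous, and $\Theta_s'=-\cG(\Theta_s)$ for almost all $s$. Fix $x$ and $i$ and put $\zeta(s)=z_i(\Theta_s,x)$. At almost every $s>0$ both $\zeta$ and $\max\{\zeta,0\}$ are differentiable. There the derivative of the latter is $\zeta'(s)$ if $\zeta(s)>0$. Otherwise it is $0$, because $s$ is then a minimum point. By the product rule, the locally Lipschitz continuous function $s\mapsto R(\Theta_s,x)^2$ thus satisfies
\[
R(\Theta_t,x)^2-R(\Theta_0,x)^2=-\int_0^t\bigl\langle2R(\Theta_s,x)\,g(\Theta_s,x),\cG(\Theta_s)\bigr\rangle\dd s.
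\]
The integrand is bounded and measurable in $(s,x)\in[0,t]\times[a,b]$. Now integrate over $x$ and apply Fubini's theorem.
\end{proof}

\begin{prop}\label{prop:flow}
Assume Setting~\ref{set} and let $\Theta$ be a GF trajectory with $\liminf_{t\to\infty}\|\Theta_t\|<\infty$. Then there is a critical point $\theta$ with $\cL(\theta)\le\cL(\Theta_0)$.
\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:flow}]
Choose $t_n\to\infty$ and $\theta\in\R^d$ with $\Theta_{t_n}\to\theta$. Lemma~\ref{lem:energy} gives $\cL(\theta)\le\cL(\Theta_0)$ and $\int_0^\infty\|\cG(\Theta_s)\|^2\dd s<\infty$. By the Cauchy--Schwarz inequality,
\[
\delta_n=\int_{t_n}^{t_n+1}\|\cG(\Theta_s)\|\dd s\to0.
\]
Choose $s_n\in[t_n,t_n+1]$ with $\|\cG(\Theta_{s_n})\|\le\delta_n$. Since $\|\Theta_{s_n}-\Theta_{t_n}\|\le\delta_n$, we have $\Theta_{s_n}\to\theta$ and $\cG(\Theta_{s_n})\to0$.

To conclude that $\cG(\theta)=0$, it suffices to show that each component of $\cG$ vanishes at $\theta$ or is continuous at $\theta$. The component $\cG_d$ is continuous. Let $i\in\{1,\dots,h\}$. If $\theta_i=\theta_{h+i}=0$, then $\cG_i$, $\cG_{h+i}$, and $\cG_{2h+i}$ vanish at $\theta$ by \eqref{eq:g}. Otherwise $z_i(\theta,x)\ne0$ for all but at most one $x$, and these three components are continuous at $\theta$ by dominated convergence.
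\end{proof}

\subsection{Divergence of GF trajectories with small initial risk}

\begin{theorem}\label{thm:general}
Assume Setting~\ref{set}, let $f$ be piecewise polynomial, and let $\lambda\in\R$ satisfy $\cL(\theta)>\lambda$ for all $\theta\in\R^d$. Then there exists $\varepsilon>0$ such that
\begin{enumerate}[label=(\roman*)]
\item every critical point $\theta$ satisfies $\cL(\theta)\ge\lambda+\varepsilon$, and
\item every GF trajectory $\Theta$ with $\cL(\Theta_0)<\lambda+\varepsilon$ satisfies $\liminf_{t\to\infty}\|\Theta_t\|=\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
By Proposition~\ref{prop:finite} the critical values form a finite subset of $(\lambda,\infty)$, which gives (i). Item (ii) follows from (i) and Proposition~\ref{prop:flow}.
\end{proof}

In particular, one may take $\lambda=\inf_\theta\cL(\theta)$ whenever this infimum is not attained.

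\begin{cor}\label{cor:step}
Assume Setting~\ref{set} and let $f=\one_{((a+b)/2,\,b]}$. Then the conclusion of Theorem~\ref{thm:general} holds with $\lambda=0$. If $h\ge2$, then moreover $\inf_\theta\cL(\theta)=0$.
\end{cor}

\begin{proof}[Proof of Corollary~\ref{cor:step}]
No continuous function equals $f$ almost everywhere, so $\cL(\theta)>0$ for all $\theta$ and Theorem~\ref{thm:general} applies. Let $c=(a+b)/2$ and $n\in\N$. Two hidden neurons realize the function $\max\{n(x-c),0\}-\max\{n(x-c)-1,0\}$. It differs from $f$ only within $(c,c+1/n)$, and there by at most $1$. So its risk is at most $1/n$.
\end{proof}

Together with Lemma~\ref{lem:gradient}(i), this proves Theorem~\ref{thm:main}. Together with Lemma~\ref{lem:gradient}(ii), it proves \cite[Theorems~2.47 and~2.48]{GJL}.

\section{Explicit lower bounds for the risk of critical points}\label{sec:explicit}

Like the proof in \cite{GJL} for general $h$, Section~\ref{sec:proof} does not provide a value of $\varepsilon$. Proposition~\ref{prop:explicit} below provides one for the step function, using only calculus. By Proposition~\ref{prop:flow}, its bound is an admissible $\varepsilon$ in Theorem~\ref{thm:main} and Corollary~\ref{cor:step}. For $h=2$ and $[a,b]=[0,1]$ the bound exceeds $1/433$, so it also covers the constant $1/864$ of \cite[Lemma~2.52]{GJL}.

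The zigzag shape in Step~2 of the proof was observed in \cite[Subsections~2.3 and~2.4]{GJL} and, for affine target functions, in \cite{CJR}. Identity \eqref{eq:poh} comes from the dilation argument familiar from Pohozaev identities.

\begin{prop}\label{prop:explicit}
Assume Setting~\ref{set}, let $f=\one_{((a+b)/2,\,b]}$, and let $\theta$ be a critical point. Then
\begin{equation}
\cL(\theta)\ge\frac{b-a}{100\,(h+1)^{4/3}}.
\end{equation}
\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:explicit}]
Map $[a,b]$ onto $[-\frac12,\frac12]$ by an increasing affine change of variable. In the new variable, write $u$ for $\cN(\theta,\cdot)$, $r=u-\one_{(0,1/2]}$ for $R(\theta,\cdot)$, and $I_i$ for the set on which neuron $i$ is active. Integrals without limits are over $[-\frac12,\frac12]$, so that $\cL(\theta)=(b-a)\int r^2$. We ignore the neurons with $\theta_{2h+i}=0$.

\emph{Step 1: moments.} By \eqref{eq:g} and \eqref{eq:LG}, we have $\int r=0$ and $\int_{I_i}r=\int_{I_i}xr=0$. Each nonempty $I_i$ is an interval containing $-\frac12$ or $\frac12$. The endpoints of these intervals cut $[-\frac12,\frac12]$ into at most $h+1$ closed cells $J$. On each cell $u$ is affine, with slope $s_J$ say. Put $M=\int xr$ and $m_J=\int_Jxr$. At every cell endpoint $y$ we have $\int_{-1/2}^yr=0$ and $\int_{-1/2}^yxr\in\{0,M\}$. Also, $u'$ is almost everywhere a linear combination of the $\one_{I_i}$. Hence
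\begin{equation}\label{eq:cells}
\int_Jr=0,\qquad m_J\in\{0,M,-M\},\qquad\sum_Js_Jm_J=\int xu'r=0.
\end{equation}

\emph{Step 2: the cells away from the jump.} Fix a cell $C=[p,q]$ containing $0$, and put $\alpha=u(p)$, $\beta=u(q)-1$, $\eta=\max\{|\alpha|,|\beta|\}$. Inside any other cell $r$ is affine with mean zero, so its limits at the two ends are negatives of each other. Thus $|u|=|\alpha|$ at all cell endpoints in $[-\frac12,p]$, and $|u-1|=|\beta|$ at all cell endpoints in $[q,\frac12]$. A cell $J$ to the left of $C$ has $|s_J|=2|\alpha|/|J|$ and $m_J=s_J|J|^3/12$, so
\begin{equation}\label{eq:outer}
|m_J|=\tfrac16|\alpha|\,|J|^2,\qquad s_Jm_J=\tfrac13\alpha^2|J|.
\end{equation}
The same holds to the right of $C$ with $\beta$ in place of $\alpha$.

The function $xr^2$ is continuous, also at $0$, and piecewise has the derivative $r^2+2xu'r$. Integrating and using \eqref{eq:cells} gives
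\begin{equation}\label{eq:poh}
\int r^2=\tfrac12(\alpha^2+\beta^2)\ge\tfrac12\eta^2.
\end{equation}
Since $\int r^2>0$, we have $\eta>0$. If $\eta>\frac18$, then $\int r^2>\frac1{128}$ and the claim holds. So assume $\eta\le\frac18$.

\emph{Step 3: the cell at the jump.} Put $\delta=q-p$. Then $s_C\delta=1+\beta-\alpha\ge\frac34$. The equation $\int_Cr=0$ gives $q=\frac\delta2(1+\alpha+\beta)$, and hence $p=-\frac\delta2(1-\alpha-\beta)$. Therefore
\[
m_C=\int_C\Bigl(x-\frac{p+q}2\Bigr)r=\frac{s_C\delta^3}{12}+\frac{pq}2=-\frac{\delta^2}{24}\bigl(1-2(\beta-\alpha)-3(\alpha+\beta)^2\bigr).
\]
As $|\alpha+\beta|\le\frac14$, the last bracket is at least $1-2|\beta-\alpha|-2|\alpha+\beta|=1-4\eta\ge\frac12$. With \eqref{eq:cells} this shows
\begin{equation}\label{eq:central}
|M|=-m_C\ge\tfrac1{48}\delta^2\ge\tfrac16\eta\,\delta^2.
\end{equation}

\emph{Step 4: two bounds for $|M|$.} By \eqref{eq:cells}, \eqref{eq:outer}, and \eqref{eq:central},
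\[
\frac\delta{64}\le\frac{3|M|}{4\delta}\le s_C|M|=\sum_{J\ne C}s_Jm_J\le\frac{\eta^2}3.
\]
So $\delta\le\frac{64}3\eta^2$ and $|M|\le\frac49\delta\eta^2\le10\eta^4$.

For a lower bound, take $C$ together with the cells to its left if $\eta=|\alpha|$, and with the cells to its right otherwise. These cells cover at least half of $[-\frac12,\frac12]$, so one of them has length at least $1/(2(h+1))$. By \eqref{eq:cells}, \eqref{eq:outer}, and \eqref{eq:central}, each of them satisfies $|M|\ge\frac16\eta|J|^2$. Hence
\[
\frac{\eta}{24(h+1)^2}\le|M|\le10\eta^4.
\]
Since $240<7^3$, this gives $\eta\ge\frac17(h+1)^{-2/3}$, and the claim follows from \eqref{eq:poh}.
\end{proof}

\end{document}
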